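# Unit Hebbian strength separates continuous from discontinuous onset of activity in infinite random neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebbian plasticity is believed to turn the transition of a random recurrent network from continuous to discontinuous. Existing arguments are formal, and they disagree on where this happens. We settle the question for the noiseless tanh network with Gaussian couplings, Hebbian strength $k\ge0$ and any synaptic time scale. The network size tends to infinity before time does, and the initial currents are i.i.d. and independent of the couplings. We prove that the onset of sustained activity is continuous for $k\le1$, and discontinuous with hysteresis for every $k>1$. As $k\downarrow1$, the jump in activity is of order $k-1$ and the hysteresis interval has width of order $(k-1)^2$. Near this tricritical point we derive a closed amplitude equation for the two-time correlation. We use it to prove that the hysteretic states constructed there are chaotic, with Lyapunov exponent of order $(k-1)^2$, also at gains below one. Finally, for $k$ slightly above one, the quasi-potential has active states of zero energy density on an interval of gains where the dynamics dies out. Its ground states therefore appear strictly before the dynamical transition.

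## I. Introduction

According to the mean-field theory of Sompolinsky, Crisanti and Sommers [1], a network with fixed random couplings passes continuously from rest to chaos when its gain $g$ crosses one. If the synapses also follow a Hebbian rule, activity strengthens the couplings that sustain it. This feedback can change the order of the transition, so that the state of the network depends on its history.

Two theories describe the change. Du and Huang [2] studied the zero-speed states of the plastic network with the quasi-potential method [3]. Their replica-symmetric calculation for instantaneous synapses gives a discontinuous transition once the Hebbian strength $k$ exceeds about $0.8$. Clark and Abbott [4] used stationary dynamical mean-field theory and a reduction to the self-coupled network of Ref. [5]. They obtained the amplitude $(g-1)/(1-k)$, which predicts a change at $k=1$, and they observed chaos at $g<1$ in simulations. Related calculations treat other nonlinearities [6], other plasticity rules [7] and the non-plastic Lyapunov spectrum [8].

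Neither theory determines what a trajectory does at long times. The first examines states that the dynamics may never visit. The second assumes stationarity and approximates a non-Gaussian process with memory. Rigorous mean-field limits such as Refs. [9,10] concern finite time intervals. For fixed couplings, Touboul [11] recently computed the expected number of equilibria rigorously, and physics calculations indicate that equilibria and dynamics can disagree [12–14].

Here we analyze the long-time behavior without assuming stationarity. We prove that the threshold is exactly $k=1$, as Clark and Abbott predicted, and we determine the tricritical behavior around it. Three steps are needed. Gaussian isoperimetry shows that a static mean-field equation bounds the activity of every trajectory. A representation of the correlation by two random walks in time shows that, for $k>1$, the activity cannot descend through a certain band of small values. Near the tricritical point these walks become Brownian, which gives the amplitude equation and the Lyapunov exponent. Section II defines the theory, Sec. III states the results, and the appendices contain the proofs.

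## II. Dynamical theory of learning

### A. Coupled neuronal and synaptic dynamics

We consider the model of Refs. [2,4],

$$\dot{\mathbf x}=-\mathbf x+\big(g(t)\mathbf W+\mathbf L\big)\phi(\mathbf x),\qquad (1+\tau\partial_t)\mathbf L=\frac kN\phi(\mathbf x)\phi(\mathbf x)^\top. \tag{1}$$

Here $\phi=\tanh$, $k\ge0$, $\tau\ge0$, and the $W_{ij}$ are independent $\mathcal N(0,1/N)$ variables. For $\tau>0$ we set $\mathbf L(0)=0$. Removing self-couplings is a perturbation of vanishing operator norm and changes nothing below.

The $x_i(0)$ are independent copies of a variable $x_0$, independent of $\mathbf W$. An *initial law* is any law of $x_0$ with all moments finite and $\mathbb P(x_0\ne0)>0$. A *schedule* is a positive step function $g(t)$ with finitely many jumps. Its final value is denoted by $g$.

We say that the gain is *lowered from $g_0$ to $g$* if it equals $g_0$ until a time $t_0$ and $g$ afterwards. Statements about this protocol hold for all sufficiently large $t_0$, depending on the parameters and the initial law. Constant gain is the case $g=g_0$.

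### B. Order parameters of the infinite network

Let $\Omega$ be generated by $x_0$ and independent standard Gaussians $\xi,z_1,z_2,\dots$. Choose an orthonormal basis $(e_j)$ of $L^2(\Omega)$ and define an isometry by $Ve_j=z_j$. Its range is a Gaussian space independent of $(x_0,\xi)$. Put $\mu(dr)=\tau^{-1}e^{-r/\tau}dr$, or $\mu=\delta_0$ if $\tau=0$. The dynamical mean-field equation is the following equation in $L^2(\Omega)$:

$$\dot x_t=-x_t+g(t)VY_t+k\int_{[0,t]}C(t,t-r)Y_{t-r}\,\mu(dr),\qquad Y_t=\phi(x_t),\quad C(t,s)=\mathbb E\,Y_tY_s. \tag{2}$$

Appendix A shows that it has a unique solution, and that $N^{-1}\phi(\mathbf x(t))\cdot\phi(\mathbf x(s))\to C(t,s)$ in probability. The order parameters are

$$q_t=C(t,t),\qquad \bar q=\limsup_{t\to\infty}q_t,\qquad \underline q=\liminf_{t\to\infty}q_t.$$

The critical gain $g_c(k,\tau)$ is the infimum of the final gains for which some initial law and some schedule give $\bar q>0$.

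We measure chaos by orbit separation. Let $\mathbf x^\delta$ solve Eq. (1) with the same $\mathbf W$, starting from $\mathbf x(0)+\delta\boldsymbol\xi$, where $\boldsymbol\xi$ is an independent standard Gaussian vector. Define

$$G_t=\lim_{\delta\to0}\lim_{N\to\infty}\frac{|\phi(\mathbf x^\delta(t))-\phi(\mathbf x(t))|^2}{N\delta^2},\qquad \lambda=\liminf_{t\to\infty}\frac{\ln G_t}{2t}. \tag{3}$$

## III. Results and discussion

Throughout, $\tau\ge0$ is fixed and arbitrary. The letters $c,K$ denote positive constants that may depend on $\tau$, but not on time or on the initial law.

### A. Phase diagram analysis

**Theorem 1 (order of the transition).**

(a) *Let $0\le k\le1$. Then $\bar q=0$ for every initial law and every schedule with final gain $g\le1$. At every constant gain $g>1$ we have $\underline q>0$. Thus $g_c=1$. As the constant gain $g$ decreases to $1$,*

$$\bar q=(1+o(1))\frac{g-1}{1-k}\quad(k<1),\qquad c\sqrt{g-1}\le\underline q\le\bar q\le K\sqrt{g-1}\quad(k=1).$$

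(b) *Let $k>1$. There are $q_0,\delta>0$, depending only on $k$ and $\tau$, with the following property. For every initial law, if the gain is lowered from any $g_0\in(1,1+\delta]$ to any $g\in[1-\delta,g_0]$, then $\underline q\ge q_0$. Thus $g_c<1$. On the other hand, at constant gain $g<1$ we have $\bar q=0$ whenever $k\,\mathbb Ex_0^2<1-g$.*

For $k>1$, a network that starts arbitrarily close to rest jumps to activity at least $q_0$ as soon as the gain exceeds one. It stays active when the gain is brought slightly below one, where it coexists with the stable resting state.

For $0.8<k\le1$ the onset is steep but continuous. The slope $1/(1-k)$ exceeds the value $4$, used in Ref. [2] to flag a sharp increase, as soon as $k>3/4$. This may explain the smaller threshold reported there.

**Theorem 2 (tricritical scaling).** *Let $k=1+\epsilon$ with $\epsilon>0$ small. For every initial law, if the gain is lowered from any $g_0\in(1,1+\epsilon^2]$ to any $g\in[1-c\epsilon^2,g_0]$, then $c\epsilon\le\underline q\le\bar q\le K\epsilon$. Moreover,*

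$$c\epsilon^2\le1-g_c\le\big(\tfrac38+o(1)\big)\epsilon^2.$$

### B. Amplitude equation near the tricritical point

The *tricritical window* of size $\epsilon$ consists of the networks with $|k-1|\le\epsilon$ and with a schedule bounded by $2$ whose final gain satisfies $|g-1|\le\epsilon^2$.

**Theorem 3.** *Take a sequence of networks in windows of size $\epsilon\to0$, with $(g^2-1)/\epsilon^2\to a_0$ and $(k-1)/\epsilon\to a_1$. For any sufficiently large times $t_\epsilon$, put*

$$U_\epsilon(T,y)=\frac1\epsilon\,C\Big(t_\epsilon+\frac T{\epsilon^2}+\frac y{2\epsilon},\ t_\epsilon+\frac T{\epsilon^2}-\frac y{2\epsilon}\Big).$$

*Every subsequence has a further subsequence that converges locally uniformly on $\mathbb R^2$ to a bounded nonnegative mild solution of*

$$\partial_TU=\partial_y^2U+\big(a_0+2a_1A-2A^2\big)U+\tfrac23U^3,\qquad A(T)=U(T,0). \tag{4}$$

The synaptic time scale does not appear in Eq. (4). The equation is Fujita's cubic heat equation [15] in the time lag, with a feedback through the equal-time value.

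### C. Lyapunov exponent analysis

**Theorem 4.** *For every $\theta>0$ there are $c,K,\epsilon_0>0$ such that every network in a tricritical window of size $\epsilon\le\epsilon_0$ with $\underline q\ge\theta\epsilon$ satisfies*

$$c\epsilon^2\le\lambda\le K\epsilon^2.$$

All the states of Theorem 2 are therefore chaotic. For $k$ slightly above one, plasticity sustains chaos at gains where the non-plastic network is silent. At $k=1$, Theorems 1 and 4 show that $\lambda$ is of order $g-1$, in contrast to the non-plastic law $(g-1)^2$ [1].

### D. Ground states of the quasi-potential

Write $q(\mathbf x)=|\phi(\mathbf x)|^2/N$. The unregularized Hebbian quasi-potential of Ref. [2] is

$$E(\mathbf x)=\tfrac12\big|-\mathbf x+g\mathbf W\phi(\mathbf x)+kq(\mathbf x)\phi(\mathbf x)\big|^2.$$

**Theorem 5.** *Let $k=1+\epsilon$ with $\epsilon>0$ small. There are $g_s=1-(\frac38+o(1))\epsilon^2$ and $q_s=(\frac34+o(1))\epsilon$ such that, for $g_s-c\epsilon^2\le g<g_s$:*

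(a) *$\bar q=0$ for every initial law and every schedule with final gain $g$;*

(b) *there are states $\mathbf x^N$, depending on $\mathbf W$, with $q(\mathbf x^N)\to q_s$ and $E(\mathbf x^N)/N\to0$ in probability.*

Active states of zero energy density thus appear strictly before sustained dynamics. The gap is at least a fixed fraction of the hysteresis width. Even an exact computation of the gain at which these states first appear would not locate $g_c$.

## IV. Concluding remarks

The onset of activity in the infinite Hebbian network changes order at $k=1$ for every synaptic time scale. Near this point the states constructed above are chaotic, and their correlations obey Eq. (4).

Several questions remain open. Equation (4) has the stationary solutions $A\,\mathrm{sech}(Ay/\sqrt3)$ with $a_0=\frac53A^2-2a_1A$. Their fold suggests $1-g_c\sim\frac3{10}(k-1)^2$, but we have proved only the order of magnitude and the upper constant $3/8$. We have not proved chaos outside the tricritical window or estimated lifetimes at finite $N$. Theorem 5 concerns energy density, not exact equilibria. The feedback and homeostatic rules of Ref. [2] are not treated.

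## Appendix A: Mean-field limit and renewal identities

We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm and omit the subscript when $p=2$.

### 1. The limit

Give $\mathbb R^N$ the inner product $\mathbf a\cdot\mathbf b/N$ and give $\mathbf L$ the Hilbert–Schmidt norm, which stays at most $k$. Equations (1) and (2) are then the same differential equation in two Hilbert spaces, with $\mathbf W$ replaced by $V$. The vector field is Lipschitz, uniformly in $N$ on the event $\|\mathbf W\|\le3$, whose probability tends to one. This gives existence, uniqueness and an Euler error that is uniform in $N$ on bounded time intervals.

For the Euler scheme we use Gaussian conditioning, as in Ref. [16]. Given all earlier products with $\mathbf W$, a new product $\mathbf W\mathbf y$ equals $\mathbf W\Pi\mathbf y$ plus a fresh standard Gaussian vector multiplied by $\|\mathbf y-\Pi\mathbf y\|$. Here $\Pi$ projects onto the earlier arguments. The variables $VY$ obey the same recursion. If the limit of $\mathbf y$ lies in the span of the earlier limits, we replace $\mathbf y$ by that linear combination, at a vanishing cost.

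Induction and the law of large numbers now give convergence of the empirical laws and second moments. The argument also covers two trajectories with the same $\mathbf W$.

### 2. Correlation and response

Put $\eta_t=g(t)VY_t$ and $\zeta_t=\int_0^te^{-(t-u)}\eta_u\,du$. Then

$$x_t=e^{-t}x_0+\zeta_t+\int_0^tw(t,v)Y_v\,dv,\qquad w(t,v)=k\int_{[0,t-v]}e^{-(t-v-r)}C(v+r,v)\,\mu(dr). \tag{A1}$$

Let $\gamma_j$ be the density of a sum of $j$ unit exponentials, and let $\varrho=\gamma_1*\mu$. Then $|w(t,v)|\le k\varrho(t-v)$, and $\varrho$ is a probability density with an exponential tail.

With $w$ held fixed, $Y_t$ is an odd functional of $(x_0,\eta)$. Its derivative with respect to $\eta_u$ is the bounded solution of

$$R_t(u)=\phi'(x_t)\Big[e^{-(t-u)}+\int_u^tw(t,v)R_v(u)\,dv\Big],\qquad 0\le u\le t, \tag{A2}$$

and $\partial Y_t/\partial x_0=R_t(0)$. Let $R^\alpha$ be the response computed from $(x_0,\alpha\eta+\sqrt{1-\alpha^2}\,\eta')$, where $\eta'$ is an independent copy of $\eta$. Define

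$$\mathcal K_\alpha(t,s;u,v)=g(u)g(v)\,\mathbb E[R_t(u)R_s^\alpha(v)],\qquad M_t=\mathbb E[Y_t\mid x_0].$$

For smooth functionals of a standard Gaussian vector $z$, the covariance identity [17] reads $\mathrm{Cov}(F,H)=\int_0^1\mathbb E\langle\nabla F(z),\nabla H(z^\alpha)\rangle\,d\alpha$, where $z^\alpha$ is an $\alpha$-correlated copy. Applied conditionally on $x_0$, it gives

$$C(t,s)=\mathbb E[M_tM_s]+\int_0^1d\alpha\iint\mathcal K_\alpha(t,s;u,v)\,C(u,v)\,du\,dv. \tag{A3}$$

Suppose $C\ge0$ on $[0,t]^2$. Then $w\ge0$ and $R>0$ there, so each $M_u$ is an odd, strictly increasing function of $x_0$. Equation (A3) gives $C>0$ on $[0,t]^2$. Since $C$ is continuous and $C(0,0)>0$, it follows that $C$, $R$ and $\mathcal K_\alpha$ are positive at all times.

### 3. Orbit separation

By Gronwall's inequality and dominated convergence, the solution of Eq. (2) started from $x_0+\delta\xi$ is differentiable in $L^2$ at $\delta=0$. Its derivative solves the linearized equation. Let $Y'_t$ be the derivative of $Y^\delta_t$.

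The finite-$N$ description shows that $\mathbb E[Y_t^\delta Y_s]$ is even in $\delta$, so $\mathbb E[Y'_tY_s]=0$ for all $t,s$. Hence $w$ has no first-order variation, and the Gaussian process $VY'$ is independent of $(\eta,x_0,\xi)$. Therefore $Y'_t=R_t(0)\xi+\int R_t(u)g(u)VY'_u\,du$. The function $G(t,s)=\mathbb E[Y'_tY'_s]$ satisfies

$$G(t,s)=\mathbb E[R_t(0)R_s(0)]+\iint\mathcal K_1(t,s;u,v)\,G(u,v)\,du\,dv. \tag{A4}$$

Volterra iteration shows that $G$ is positive. It is continuous, and $G_t=G(t,t)$.

## Appendix B: The static equation bounds the dynamics

For $z>0$, let $X(z)$ be the largest solution of

$$X=g\sqrt q\,z+kq\,\phi(X). \tag{B1}$$

Extend $X$ as an odd function, and put $\mathcal F_{g,k}(q)=\mathbb E\,\phi^2(X(Z))$ with $Z$ standard Gaussian. For $q>0$, Eq. (B1) has exactly one positive root, because $X-kq\phi(X)$ is convex on $[0,\infty)$. Hence $\mathcal F$ is continuous in $(g,k,q)$ and increasing in $g$ and $k$. Define

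$$Q(g,k)=\max\{q\in[0,1]:\mathcal F_{g,k}(q)\ge q\}.$$

**Lemma 1.** *Fix an initial law and a schedule $g^*(\cdot)$ with final value $g$. Let $q_t^*$ be the supremum of $q_t$ over all schedules below $g^*(\cdot)$. Then $\limsup q^*_t\le Q(g,k)$.*

*Proof.* We combine Gaussian isoperimetry with a two-point comparison in the spirit of Ref. [18]. Define $w^*$ as in Eq. (A1), with $C(u,v)$ replaced by $\sqrt{q_u^*q_v^*}$. For fixed $x_0$ and $z>0$, let $D_t(z)$ solve

$$D_t=e^{-t}|x_0|+z\int_0^te^{-(t-u)}g^*(u)\sqrt{q^*_u}\,du+\int_0^tw^*(t,v)\phi(D_v)\,dv. \tag{B2}$$

It is continuous and increasing in $z$. We claim that the set $\mathcal A=\{\eta:x_t(x_0,\eta)>D_t(z)\}$ has probability at most $\mathbb P(Z>z)$.

Let $\mathcal B$ be the Cameron–Martin unit ball and $\Phi$ the normal distribution function. The isoperimetric inequality [19] states that $\mathbb P(\mathcal A+r\mathcal B)\ge\Phi(\Phi^{-1}(\mathbb P(\mathcal A))+r)$. If the claim fails, then $\mathbb P(\mathcal A+2z\mathcal B)+\mathbb P(-\mathcal A)>1$. So there are $\eta\in\mathcal A$ and $\tilde\eta\in-\mathcal A$ with $|\eta_u-\tilde\eta_u|\le2zg(u)\sqrt{q_u}$ for all $u\le t$.

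Let $x$ and $\tilde x$ solve Eq. (A1) with inputs $(x_0,\eta)$ and $(-x_0,\tilde\eta)$. By oddness, $x_t-\tilde x_t>2D_t$. However,

$$|\phi(a)-\phi(b)|=\frac{2\sinh|a-b|}{\cosh(a-b)+\cosh(a+b)}\le2\phi\Big(\frac{|a-b|}2\Big).$$

Thus $|x-\tilde x|/2$ is a subsolution of Eq. (B2), so it is at most $D$. This contradiction proves the claim.

The same bound holds for $-x_t$. Conditionally on $x_0$, the variable $|x_t|$ is therefore stochastically dominated by $D_t(|Z|)$, and $q_t^*\le\mathbb E\,\phi^2(D_t(|Z|))$. Put $q=\limsup q_t^*$. By Eq. (B2), $\bar D=\limsup D_t(z)$ satisfies $\bar D\le g\sqrt q\,z+kq\phi(\bar D)$, so $\bar D\le X(z)$. The reverse Fatou lemma gives $q\le\mathcal F_{g,k}(q)$. ∎

**Lemma 2.** *$\mathcal F_{1,1}(q)<q$ for $0<q\le1$.*

*Proof.* The case $q=1$ is clear. For $q<1$, put $\beta=1-q$, $Y=\phi(X(Z))$ and $v=Y^2$. Then $h(Y)=\sqrt q\,Z$, where $h(y)=\operatorname{artanh}y-qy$ and $h'(y)=(\beta+qy^2)/(1-y^2)$. Take

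$$f(y)=\beta y+\frac{q-\beta^2}3y^3-\frac{q\beta}5y^5,\qquad f'(y)=(\beta+qy^2)(1-\beta y^2).$$

Gaussian integration by parts gives $\mathbb E[h(Y)f(Y)]=q\,\mathbb E[f'(Y)/h'(Y)]=q\,\mathbb E[(1-v)(1-\beta v)]$. Expanding $h$ in its power series, we obtain

$$q-\mathbb Ev=-\frac{\beta q^2}3\,\mathbb Ev^2+\sum_{n\ge2}c_n\,\mathbb Ev^{n+1}, \tag{B3}$$

where

$$c_2=\frac\beta5+\frac{q-\beta^2}9-\frac{q\beta^2}5,\qquad c_n=\frac\beta{2n+1}+\frac{q-\beta^2}{3(2n-1)}-\frac{q\beta}{5(2n-3)}\quad(n\ge3).$$

For $n\ge3$ we have $(2n+1)c_n\ge\beta(1-\frac7{15}\beta-\frac7{15}q)>0$. Also

$$45\,(c_2-\beta q/3)=4-18q+28q^2-9q^3>0.$$

Indeed, this cubic is at least $4-18q+21q^2>0$ for $q\le7/9$, and at least $4-18q+19q^2>0$ for $7/9\le q\le1$.

Suppose $\mathbb Ev\ge q$. Then $\mathbb Ev^3\ge\mathbb Ev\,\mathbb Ev^2\ge q\,\mathbb Ev^2$. The right side of Eq. (B3) is positive and the left side is not, a contradiction. ∎

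By monotonicity, $Q(g,k)=0$ for $g,k\le1$. By continuity, $Q\to0$ as $(g,k)$ approaches this set.

For small $q$, put $u=g\sqrt q\,z$ and invert Eq. (B1):

$$\phi^2(X)=\frac{u^2}{(1-kq)^2}-\frac{2u^4}{3(1-kq)^5}+\frac{17}{45}u^6+O(qu^6+u^8).$$

Taking expectations gives

$$\frac{\mathcal F_{g,k}(q)}{g^2q}=1+2(k-g^2)q+\Big(3k^2-10kg^2+\frac{17}3g^4\Big)q^2+O(q^3).$$

For fixed $k<1$ and $g\downarrow1$, this yields $Q\le(1+o(1))(g-1)/(1-k)$. Near $(g,k,q)=(1,1,0)$, the condition $\mathcal F\ge q>0$ becomes

$$(1+o(1))(1-g^2)\le2(k-1)q-\big(\tfrac43+o(1)\big)q^2. \tag{B4}$$

In particular, $Q\le K\epsilon$ in the tricritical window.

For $k=1+\epsilon$, let $g_s=\inf\{g:Q(g,k)>0\}$. Maximizing the right side of Eq. (B4) gives $1-g_s^2=(\frac34+o(1))\epsilon^2$. As $g\downarrow g_s$, the solutions of Eq. (B4) stay bounded away from zero. By continuity and minimality, $\mathcal F_{g_s,k}(q_s)=q_s$ for some $q_s=(\frac34+o(1))\epsilon$.

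With Lemma 1, these facts prove the extinction statements and upper bounds in Theorems 1(a), 2 and 5(a).

## Appendix C: Weak activity is slow

In this appendix the schedule is bounded by $2$, and constants are uniform for bounded $k$. A time $t$ is *late* if $e^{-t}\|x_0\|_{12}\le1$.

**Lemma 3.** *Let $t_1$ be late. Suppose $q_t\le b\le c$ and $|g(t)-1|\le\delta$ on $[t_1,t_2]$. Let $n$ be an integer with*

$$b^{-1/4}\le n\le\frac c{\delta+|k-1|b+b^2}.$$

*Then, for $t,u,v\in[t_1+n\ln^2b,\ t_2]$,*

$$|C(u,v)-q_t|\le K\frac bn\big(1+|t-u|+|t-v|\big)^2. \tag{C1}$$

*Proof.* Put $J_j=[t_1+3jn,t_2]$ and $s_j=\sup_{J_j}\|\dot\zeta\|\le4$. All convolution kernels below have mass $O(e^{-cn})$ beyond distance $3n$. This is smaller than any power of $b$, and we absorb these tails in the errors.

Since $\zeta$ is Gaussian, Eq. (A1) gives $\|\zeta\|_{12},\|x\|_{12}\le K\sqrt b$ on $J_1$. A second use gives

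$$\|x-\zeta\|_{12}+\|Y-\zeta\|_4\le Kb^{3/2}\quad\text{on }J_2. \tag{C2}$$

In particular, $C(u,v)=\mathbb E\zeta_u\zeta_v+O(b^2)$ there. For $j\ge2$ and $t\in J_{j+1}$, the Hebbian term in Eq. (A1) is therefore $kq_t\zeta_t+O(b^{5/2}+bs_j)$ in $L^2$.

Define $f$ and $r$ at all times by

$$f_t=-\tfrac13\big(\zeta_t^3-3\|\zeta_t\|^2\zeta_t\big),\qquad g(t)Y_t=\zeta_t+f_t+r_t.$$

From $\phi(x)=x-x^3/3+O(|x|^5)$ we obtain, on $J_{j+1}$,

$$\|r\|\le K\sqrt b\,(\delta+|k-1|b+b^2)+Kbs_j\le K\frac{\sqrt b}n+Kbs_j,\qquad \|\dot f\|\le Kbs_j.$$

Extend all processes by zero to negative times. Iterating $\zeta=\gamma_1*V(\zeta+f+r)$ and differentiating gives

$$\dot\zeta=\gamma_n'*V^n\zeta+\sum_{i=1}^n\gamma_i*V^i\dot f+\sum_{i=1}^n\gamma_i'*V^ir.$$

The measure $\gamma_i'$ has total variation $2\max\gamma_i\le K/\sqrt i$. The variables $\dot f_t$ lie in the third Wiener chaos, so they are orthogonal to the range of $V$. Because $V$ is an isometry, the terms of the first sum are mutually orthogonal. Hence

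$$s_{j+2}\le K\sqrt{b/n}+K\sqrt n\,b\,s_j.$$

For $c$ small, the coefficient of $s_j$ is at most $1/2$. After $O(\ln(1/b))$ iterations we have $\|\dot\zeta\|^2\le Kb/n$, and then $\|r\|\le K\sqrt b/n$.

Since $f_u\perp\zeta_v$ and $\|f\|^2\le Kb^3$, it follows that $C(u,v)=\mathbb E\zeta_u\zeta_v+O(b/n)$. The identity $\|\zeta+\dot\zeta\|^2=g(t)^2q_t$ gives

$$\frac d{dt}\|\zeta\|^2=g(t)^2q_t-\|\zeta\|^2-\|\dot\zeta\|^2=O(b/n).$$

Equation (C1) now follows from $2\mathbb E\zeta_u\zeta_v=\|\zeta_u\|^2+\|\zeta_v\|^2-\|\zeta_u-\zeta_v\|^2$. ∎

## Appendix D: Persistence of activity

### 1. Two random walks in time

By positivity, we may keep only the first two terms of the Volterra series for Eq. (A2):

$$R_t(u)\ge\phi'(x_t)e^{-(t-u)}+\int_u^tw(t,v)\phi'(x_t)\phi'(x_v)e^{-(v-u)}dv.$$

Put $a(y)=\sqrt{(1-2y)_+}$. Since $\phi'(x_t)=1-Y_t^2$, the expectation of a product of such factors is at least one minus the sum of the corresponding values of $q$. Also $(1-y-y')_+\ge a(y)a(y')$. Let $g_-$ be the minimum of the schedule, and set $C=0$ at negative times. Equation (A3) gives

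$$C(t,s)\ge m(t)m(s)\,\mathbf E\,C(t',s'),\qquad m(t)=g_-\Big[a(q_t)+\int_0^ta(q_t+q_v)w(t,v)\,dv\Big]. \tag{D1}$$

Here $t'$ and $s'$ are independent steps of an auxiliary Markov chain, with expectation $\mathbf E$. A step from $t$ first selects $v\le t$, taking $v=t$ with weight $a(q_t)$ and $v<t$ with weight $a(q_t+q_v)w(t,v)\,dv$. It then moves to $t'=v-\mathcal E$, where $\mathcal E$ is a unit exponential.

At any time $t$ we may instead use the *bare step*, with $v=t$ and $m(t)=g_-a(q_t)$. We call a step *admissible* if $\mathbf E[1+(t-v)^2;\,v<t]\le1/20$. Bare steps are admissible.

Under the hypotheses of Lemma 3, for $t_1+2n\ln^2b\le t\le t_2$, the full step is admissible, and Eq. (C1) gives

$$m(t)=g_-\big[1+(k-1)q_t+O(q_t^2+b/n)\big]. \tag{D2}$$

Finally, $|x|\phi'(x)\le|\phi(x)|$ and Eq. (2) give $\|\dot Y\|\le(1+g(t)+k)\|Y\|$. So there is $\ell_*\in(0,1]$, depending only on bounds for the gain and for $k$, such that $C\ge q_t/2$ on $[t,t+\ell_*]^2$.

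**Lemma 4.** *Let $T=t_2-t_1$ and $\ell_*\le\ell\le T$. Suppose that on $[t_1,t_2]$ the steps are admissible and $m\ge e^\kappa$, where $-1/T\le\kappa\le1$. If $C\ge b$ on $I^2$, where $I=[t_1,t_1+\ell]$, then*

$$q_{t_2}\ge c\,b\,\min(1,\ell/\sqrt T)\,e^{\kappa T/2},$$

*with $c$ depending only on $\ell_*$.*

*Proof.* We may assume $\ell\le\sqrt T$ and $\ell<T$. Run the chain $\sigma_0=t_2,\sigma_1,\dots$, with intermediate points $v_j\le\sigma_j$. Let $p=t_1+\ell$, and let $\nu$ be the first index with $\sigma_\nu\le p$.

Call the crossing good if $v_{\nu-1}>p$. The points $\sigma_j$, $j\ge1$, have intensity at most one, since they can be selected from a unit Poisson process. A bad crossing therefore has probability at most

$$\frac1{20}\Big(1+\int_0^\infty\frac{dy}{1+y^2}\Big)<\frac14.$$

On a good crossing, $p-\sigma_\nu$ is a unit exponential independent of $\nu$.

We next bound the fluctuations of $\nu$. Let $H(v)$ be the expected number of later chain points above $p$, given the intermediate point $v$. Then $H=0$ below $p$, and above $p$

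$$H(v)=\int_p^ve^{-(v-\sigma)}\big[1+\mathbf E_\sigma H(v_0)\big]d\sigma.$$

Thus $H'(\sigma)=1+\mathbf E_\sigma H(v_0)-H(\sigma)$ almost everywhere. Admissibility gives $|H'-1|\le\sup|H'|/40$, so $1/2\le H'\le2$ on $(p,t_2)$. The process $\min(j,\nu-1)+H(v_j)$ is a martingale. Its increments have bounded conditional second moments and vanish after step $\nu$. Consequently

$$T/2-K\sqrt T\le\mathbf E\nu\le1+T,\qquad \operatorname{Var}\nu\le KT.$$

With probability at least $1/2$, the crossing is good and $|\nu-\mathbf E\nu|\le K\sqrt T$. Divide this range into at most $K\sqrt T/\ell$ blocks of $\lfloor\ell/10\rfloor+1$ consecutive integers. By the Cauchy–Schwarz inequality, two independent chains have good crossings in the same block with probability at least $c\ell/\sqrt T$.

Given this event, each chain stays in $I$ from its crossing through the next $\lfloor\ell/10\rfloor$ steps with probability at least $\frac35(1-e^{-\ell_*/2})$. This follows from the exponential overshoot and Markov's inequality, because the mean step is at most $2$. Both chains are then in $I$ at step $\max(\nu,\nu')$.

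By Eq. (D1), $e^{2\kappa j}C(\sigma_j,\sigma_j')$ is a nonnegative supermartingale until a chain passes $t_1$. On the event just constructed, $e^{2\kappa\max(\nu,\nu')}\ge ce^{\kappa T/2}$. Optional stopping completes the proof. ∎

Lemma 4 has two consequences, in which $0<\kappa\le1$.

**Growth principle.** *There cannot be admissible steps with $m\ge e^\kappa$ at all large times.* Otherwise $q_t$ would be unbounded.

**Barrier principle.** *Suppose that after some time $t_*$:*

1. *there is an admissible step with $m(t)\ge e^\kappa$ whenever $q_t\in[q_{\rm lo},q_{\rm hi}]$;*
2. *$C\ge q_{\rm hi}/2$ on $[t,t+\ell]^2$ whenever $q_t=q_{\rm hi}$, where $\ell\ge\ell_*$;*
3. *$q_{\rm lo}<c\,q_{\rm hi}\min(1,\ell\sqrt\kappa)$.*

*If $q_t\ge q_{\rm hi}$ at some $t\ge t_*$, then $q>q_{\rm lo}$ at all later times.*

To see this, apply Lemma 4 between the first return to $q_{\rm lo}$ and the last preceding visit to $q_{\rm hi}$, and use $T^{-1/2}e^{\kappa T/2}\ge\sqrt\kappa$.

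We also need a version of Eq. (D2) that assumes small activity at one time only.

**Lemma 5.** *Let $\beta=q_t$ be sufficiently small. Suppose that $|g(\cdot)-1|\le4\beta$ and that $t-1/\beta\ge0$ is late. Then the full step at $t$ is admissible, and $m(t)=g_-[1+(k-1)\beta+O(\beta^{1.1})]$.*

*Proof.* Put $b=\beta^{3/4}$ and $T=\beta^{-2/5}$. Suppose $q$ reaches $b$ in $[t-T,t]$. Apply Lemma 4 from the last such time, with bare steps, $\ell=\ell_*$ and $\kappa=-Kb\ge-1/T$. It gives $\beta\ge cb/\sqrt T=c\beta^{0.95}$, which is false for small $\beta$. Hence $q\le b$ on $[t-T,t]$, and Eq. (D2) applies with $n=\lceil\beta^{-0.35}\rceil$. ∎

### 2. Proof of Theorem 1

At constant gain $g>1$, the bare step has $m$ bounded below by a constant larger than one whenever $q_t\le\frac14\min(g-1,1)$. The growth principle shows that $q$ exceeds this level at arbitrarily large times. The barrier principle with $\ell=\ell_*$ then gives $\underline q>0$.

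*The case $k<1$.* Fix $\theta>0$, and suppose $\bar q\le(1-\theta)(g-1)/(1-k)$ with $g-1$ sufficiently small. Use the bare step when $q_t\le(g-1)/4$, and Lemma 5 otherwise. Then $m$ is bounded below by a constant larger than one at all large times. This contradicts the growth principle.

*The case $k=1$.* Put $\epsilon=\sqrt{g-1}$. By Appendix B, Lemma 3 applies at large times with $b=K\epsilon$ and $n=\lfloor c\epsilon^{-2}\rfloor$. For a small constant $\theta$, Eq. (D2) gives $m\ge1+\epsilon^2/2$ whenever $q_t\le q_{\rm hi}:=\theta\epsilon$. Equation (C1) allows $\ell=c/\epsilon$. The two principles give $\underline q\ge c\epsilon$.

*The case $k>1$.* Choose $q_{\rm hi}$ so small that Lemma 5 gives $m\ge g_-[1+(k-1)\beta/2]$ for $\beta\le q_{\rm hi}$. Put $\kappa=(k-1)q_0/8$ and $\delta=\min(q_0,\kappa)$. For $q_0$ small, the barrier principle applies with $q_{\rm lo}=q_0$ and $\ell=\ell_*$ to every schedule with $|g(\cdot)-1|\le\delta$. The time $t_*$ does not depend on the schedule.

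At constant gain $g_0\in(1,1+\delta]$, the activity exceeds $q_{\rm hi}$ at arbitrarily large times. Otherwise the bare step and Lemma 5 would contradict the growth principle, as for $k<1$. Choose such a time after $t_*$. If the gain is lowered at any later time, then $\underline q\ge q_0$.

Finally, let $g<1$ be constant and $k\|x_0\|^2<1-g$. Choose $S>\|x_0\|$ with $g+kS^2<1$. As long as $\|x\|\le S$, the total input in Eq. (2) has norm at most $(g+kS^2)S<S$, so $\|x\|$ never reaches $S$. The same estimate gives $\limsup\|x_t\|\le(g+kS^2)\limsup\|x_t\|$. Hence $\bar q=0$. ∎

### 3. Proof of Theorem 2

By Lemma 1 there is a constant $M\ge1$ such that $q_t\le M\epsilon$ at large times, uniformly over schedules bounded by $1+\epsilon^2$.

More generally, suppose that $q_t\le b\le M\epsilon$ at large times and that $|g(\cdot)-1|\le\epsilon b$. Taking $n=\lfloor c/(\epsilon b)\rfloor$ in Eq. (D2), we find a constant $\theta\in(0,1]$ such that

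$$m(t)\ge g_-\big[1+\tfrac34\epsilon q_t-K\epsilon b^2\big]\quad\text{whenever }q_t\le\theta\epsilon. \tag{D3}$$

Put $q_{\rm hi}=\theta b/(4M)$ and $q_{\rm lo}=\theta'b$, and assume $g_-\ge1-\theta'\epsilon b/8$. For $\epsilon$ small in terms of $\theta'$, Eq. (D3) gives $m\ge1+\theta'\epsilon b/4$ whenever $q_{\rm lo}\le q_t\le\theta\epsilon$. Equation (C1) allows $\ell=c(\epsilon b)^{-1/2}$. The third barrier condition becomes $\theta'<c\sqrt{\theta'}$, which holds for a small constant $\theta'$. Thus the barrier principle applies at every such scale $b$.

We claim that $\bar q\ge\theta\epsilon/2$ at constant gain $g_0$. Suppose not, and take $b=\max\{2\bar q,(g_0-1)/\epsilon\}\le\epsilon$. If $b=2\bar q$, the barrier eventually confines $q_t$ to $[q_{\rm lo},\theta\epsilon]$. Otherwise $g_0=1+\epsilon b$, and Eq. (D3) gives $m\ge1+\epsilon b/2$ at all large times. Both cases contradict the growth principle.

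Now take $b=M\epsilon$. The activity exceeds $q_{\rm hi}=\theta\epsilon/4$ at arbitrarily large times. After a sufficiently large such time, the gain may be lowered to any $g\ge1-c\epsilon^2$, and the barrier gives $\underline q\ge\theta'M\epsilon$. The upper bounds were proved in Appendix B. ∎

## Appendix E: Amplitude equation and chaos

### 1. Proof of Theorem 3

All estimates hold at sufficiently large times. Lemma 3 applies with $b=K\epsilon$ and $n=\lfloor c\epsilon^{-2}\rfloor$. Over a unit time interval, $q$ therefore changes by $O(\epsilon^3)$ and $Y$ by $O(\epsilon^{3/2})$ in $L^2$. Thus

$$|q_t-q_s|\le K\epsilon^3(1+|t-s|),\qquad |C(t,s)-C(t',s)|\le K\epsilon^2(1+|t-t'|). \tag{E1}$$

Fix $\omega\in(0,1/2)$ with $\int e^{2\omega u}\varrho(u)\,du<\infty$, and measure kernels in $L^1(e^{\omega(t-u)}du)$. In this norm, $w(t,\cdot)=kq_t\varrho(t-\cdot)+O(\epsilon^3)$, which is $O(\epsilon)$. Since $\phi'\le1$, Eq. (A2) shows that the norm of $R_t$ and the number $e^{\omega t}R_t(0)$ are eventually bounded by a deterministic constant $K$. The source term in Eq. (A3) therefore decays exponentially. Substituting Eq. (A2) into itself gives

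$$R_t(t-\cdot)=(1-Y_t^2)\gamma_1+kq_t\,\varrho*\gamma_1+O(\epsilon^2), \tag{E2}$$

where the kernel norm of the error is bounded in $L^2(\Omega)$.

We need the total mass to one more order. Up to an exponentially small term, $\chi_t=\int R_t(u)\,du$ satisfies $\chi_t=(1-Y_t^2)(1+\int w(t,v)\chi_v\,dv)$. By Eq. (C2), $\chi_t=1+kq_t-\zeta_t^2+O(\epsilon^2)$ in $L^2$. Hence $\mathbb E[(1-Y_t^2)\chi_v]=1-q_t+O(\epsilon^2)$, and

$$\mathbb E\chi_t=(1-q_t)(1+kq_t)+O(\epsilon^3),\qquad \mathrm{Cov}(\chi_t,\chi_s^\alpha)=2\alpha^2C(t,s)^2+O(\epsilon^3).$$

It follows that

$$\iint\mathcal K_\alpha\,du\,dv=g^2+(k-1)(q_t+q_s)-q_t^2-q_s^2+2\alpha^2C(t,s)^2+O(\epsilon^3). \tag{E3}$$

Normalize $\int_0^1\mathcal K_\alpha\,d\alpha$, or $\mathcal K_1$, to a Markov kernel on pairs of times, and regard its mass as a multiplicative weight. The steps have uniform exponential tails. By Eq. (E2), the midpoint $(t+s)/2$ decreases by $1+O(\epsilon)$ on average. The increment of the lag $t-s$ has variance $2+O(\epsilon)$ and mean $O(\epsilon^2+|q_t-q_s|)$.

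Run $\lfloor S\epsilon^{-2}\rfloor$ steps. The weights are bounded by $e^{KS}$, and the probability of travelling back further than $\epsilon^{-3}$ is $O(e^{-1/\epsilon})$. By Eq. (E1), the rescaled drift of the lag vanishes. The martingale invariance principle shows that the rescaled chain converges to $(T-S',\,y+B_{S'})$, $0\le S'\le S$, where $B$ is Brownian motion with generator $\partial_y^2$.

To obtain compactness, note that Eq. (E1) gives

$$|U_\epsilon(T,y)-U_\epsilon(T',y')|\le K\big(|y-y'|+|T-T'|/\epsilon+\epsilon\big).$$

For $S\le1$, the endpoint $(T',y')$ of the chain satisfies $\mathbf E|T'-(T-S)|\le K\epsilon(\sqrt S+\epsilon)$ and $\mathbf E|y'-y|\le K\sqrt S$. The total weight is $1+O(S)$. Iterating Eq. (A3) therefore gives $|U_\epsilon(T,y)-U_\epsilon(T-S,y)|\le K\sqrt S+o(1)$. The bounded functions $U_\epsilon$ are asymptotically equicontinuous, so subsequential limits exist.

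Put $P=a_0+2a_1A-2A^2$. Passing to the limit with Eq. (E3) and $\int_0^12\alpha^2d\alpha=\frac23$, we obtain

$$U(T,y)=\mathbf E\Big[\exp\Big(\int_0^S\big(P+\tfrac23U^2\big)(T-S',y+B_{S'})\,dS'\Big)\,U(T-S,y+B_S)\Big]. \tag{E4}$$

This is the Feynman–Kac form of Eq. (4). ∎

Every limit is $K$-Lipschitz in $y$. It is also positive definite in $y$, because the matrix $U(T,y_i-y_j)$ is a limit of Gram matrices. For the kernel $\mathcal K_1$, the same argument gives the potential $P+2U^2$.

### 2. Proof of Theorem 4

First consider a limit $U$ with $A\ge\theta$. Choose a constant $y_0\in(0,1)$ such that $U\ge\theta/2$ for $|y|\le y_0$, and put $\psi(y)=(1-|y|/y_0)_+$. Start the Brownian path with density proportional to $\psi$. Let $p$ and $\mathcal I$ be the integrals of $P$ and $U^2$ along it over a duration $S$. The number $p$ is deterministic, and Eq. (E4) gives

$$\theta/2\le e^p\,\mathbf E\big[e^{2\mathcal I/3}\,U(\text{endpoint})\big]\le K. \tag{E5}$$

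A square well in one dimension always has a bound state. Thus $\partial_y^2+\frac16\theta^2\mathbf 1_{|y|\le y_0}$ has a positive eigenvalue with a positive eigenfunction. Since $U\ge\theta\psi/2$, the spectral theorem shows that the expectation in Eq. (E5) is at least $ce^{cS}$. Hence $e^{-p}\ge ce^{cS}$.

The lower bound in Eq. (E5) gives $\mathbf Ee^{2\mathcal I/3}\ge ce^{-p}$. By Jensen's inequality,

$$e^p\,\mathbf Ee^{2\mathcal I}\ge e^p\big(\mathbf Ee^{2\mathcal I/3}\big)^3\ge ce^{-2p}\ge ce^{cS}. \tag{E6}$$

We now localize the endpoint. Let $F$ be its density under the weight $e^{p+2\mathcal I}$. The potential is bounded, so $F$ has mass at most one outside $[-KS,KS]$ when $S\ge1$. The function $\psi$ is positive definite. Both the heat flow and multiplication by $e^{hU^2}$, $h>0$, preserve positive definiteness, so $F$ is positive definite by the Trotter formula. Fourier transformation gives

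$$\int F(y)\psi(y-y')\,dy\le\int F\psi\qquad\text{for every }y'.$$

Covering $[-KS,KS]$ with $O(S)$ translates of $\psi$, we get $\int F\psi\ge(ce^{cS}-1)/(KS)$.

From any starting point $|y|\le1$, one extra unit of time produces a weighted density at least $c\psi$. So there is a constant $S$, independent of $U$, for which the paths of duration $S$ from any $|y|\le1$ into $(-1,1)$ have total weight at least $3$.

We transfer this to small $\epsilon$. For all sufficiently large $t,s$ with $|t-s|\le1/\epsilon$, consider the $\mathcal K_1$-paths of $\lfloor S\epsilon^{-2}\rfloor$ steps from $(t,s)$. Those that end with lag at most $1/\epsilon$, and whose midpoint moves back by an amount in $[\frac12S\epsilon^{-2},2S\epsilon^{-2}]$, have total weight at least $2$. Otherwise a sequence of counterexamples would, by the convergence proved above, contradict the bound $3$.

Let $\Gamma(t)>0$ be the minimum of $G$ over pairs with midpoint $t$ and lag at most $1/\epsilon$. Equation (A4) gives, for large $t$,

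$$\Gamma(t)\ge2\min\big\{\Gamma(u):\ t-2S\epsilon^{-2}\le u\le t-\tfrac12S\epsilon^{-2}\big\}.$$

Iteration yields $\lambda\ge\epsilon^2\ln2/(4S)$.

For the upper bound, use $G(u,v)\le\sqrt{G_uG_v}$ in Eq. (A4). By Eqs. (E2) and (E3), for $K$ and $t$ large,

$$\iint\mathcal K_1(t,t;u,v)\,e^{-K\epsilon^2(2t-u-v)}\,du\,dv\le1-\epsilon^2.$$

The source term is bounded, so $e^{-2K\epsilon^2t}G_t$ is bounded. ∎

## Appendix F: States of zero energy density

It remains to prove Theorem 5(b). Let $X$ solve Eq. (B1) at $(g_s,q_s)$, and put $f=\phi(X)/\sqrt{q_s}$. Then $f$ is odd and $\mathbb Ef(Z)^2=1$. Its Lipschitz constant is at most $g_s/(1-kq_s)\le2$. Its cubic Taylor coefficient is $-(1+o(1))q_s/3$, and the remainder is $O(q_s^2|z|^5)$. Hence

$$\vartheta:=1-\big(\mathbb E[Zf(Z)]\big)^2=\big(\tfrac23+o(1)\big)q_s^2\ge c\epsilon^2.$$

Put $\Lambda=g_s/g$. On the interval of gains in Theorem 5, with $c$ small, we have $1<\Lambda^2\le1+\vartheta/24$.

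Let $\mathcal S$ be the set of $\mathbf z\in\mathbb R^N$ for which $|\mathbf z|^2/N$ and $|f(\mathbf z)|^2/N$ are within $N^{-1/4}$ of $1$. Define

$$D_N=\min_{\mathbf z\in\mathcal S}N^{-1/2}\,|\mathbf Wf(\mathbf z)-\Lambda\mathbf z|.$$

At $\mathbf x=X(\mathbf z)$, the vector inside the quasi-potential equals

$$g\sqrt{q_s}\,\big(\mathbf Wf(\mathbf z)-\Lambda\mathbf z\big)+k\big(q(\mathbf x)-q_s\big)\phi(\mathbf x).$$

It therefore suffices to show that $D_N\to0$ in probability. We combine a second moment with concentration, as in Ref. [20].

Fix $h>0$ so small that $s=\Lambda^2/(1+h^2)>1$. Let $p_h$ be the $\mathcal N(0,h^2I_N)$ density, and put

$$\mathcal Z=\int_{\mathcal S}p_h\big(\mathbf Wf(\mathbf z)-\Lambda\mathbf z\big)\,p_1(\mathbf z)\,d\mathbf z.$$

Gaussian integration gives $\mathbb E\mathcal Z=[2\pi(1+h^2)]^{-N/2}e^{-Ns/2+o(N)}$.

For a pair in $\mathcal S$, put

$$\rho=\frac{f(\mathbf z)\cdot f(\mathbf z')}{N(1+h^2)},\qquad r=\frac{\mathbf z\cdot\mathbf z'}N.$$

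Note that $|\rho|$ is bounded away from $1$. Another Gaussian integration shows that, up to a factor $e^{o(N)}$, the ratio $\mathbb E\mathcal Z^2/(\mathbb E\mathcal Z)^2$ is the integral over independent standard Gaussian pairs in $\mathcal S^2$ of

$$\exp N\Big[-\frac12\ln(1-\rho^2)+s\,\frac{\rho(r-\rho)}{1-\rho^2}\Big].$$

Divide the range of $(\rho,r)$ into cells of side $1/N$. At $s=1$, the integrand on a cell is, up to $e^{o(N)}$, the density of the $\rho$-correlated Gaussian law $\mathbb P_\rho$ with respect to the independent law. So a cell contributes

$$\mathbb P_\rho(\mathcal S^2\cap\text{cell})\,\exp\Big[N(s-1)\frac{\rho(r-\rho)}{1-\rho^2}+o(N)\Big]. \tag{F1}$$

By oddness we may take $\rho\ge0$. If $r\le\rho$, the contribution is at most $e^{o(N)}$. Otherwise put $d=(r-\rho)/(1-\rho)$. The exponent in Eq. (F1) is then at most $N\vartheta\rho d/24+o(N)$.

For i.i.d. variables $V_i\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ implies

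$$\mathbb P\Big(N^{-1}\sum_iV_i\le\mathbb EV-a\Big)\le e^{-Na^2/(2\mathbb EV^2)},\qquad a\ge0.$$

We apply this twice under $\mathbb P_\rho$.

- Take $V_i=(z_i-z_i')^2/[2(1-\rho)]$. It has mean $1$ and second moment $3$. Its empirical mean on the cell is $1-d+o(1)$. The cell thus has probability at most $e^{-Nd^2/6+o(N)}$.
- Take $V_i=(f(z_i)-f(z_i'))^2/[2(1-\rho)]$. Its second moment is at most $48$. The Hermite expansion of the odd function $f$ gives $\mathbb E_\rho f(z)f(z')\le(1-\vartheta)\rho+\vartheta\rho^3$, so $\mathbb EV\ge1+\vartheta\rho$. Its empirical mean on the cell is at most $1+o(1)$. The cell thus has probability at most $e^{-N\vartheta^2\rho^2/96+o(N)}$.

The larger of the two rates is at least their geometric mean, $\vartheta\rho d/24$. Every cell therefore contributes at most $e^{o(N)}$, uniformly, and $\mathbb E\mathcal Z^2\le e^{o(N)}(\mathbb E\mathcal Z)^2$.

By the Paley–Zygmund inequality, $\mathcal Z\ge\frac12\mathbb E\mathcal Z$ with probability at least $e^{-o(N)}$. We always have $\mathcal Z\le(2\pi h^2)^{-N/2}e^{-ND_N^2/(2h^2)}$. On this event, therefore, $D_N\le Kh\sqrt{\ln(1/h)}$.

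Finally, $D_N$ is a $2$-Lipschitz function of $\mathbf W$ in the Frobenius norm. By Gaussian concentration, it deviates from its median by more than $a$ with probability at most $2e^{-Na^2/8}$. The median is consequently at most $Kh\sqrt{\ln(1/h)}+o(1)$. Letting $h\to0$ shows that $D_N\to0$ in probability. ∎

## References

[1] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] W. Du and H. Huang, Phys. Rev. E **112**, 054208 (2025); arXiv:2412.15592.

[3] J. Qiu and H. Huang, Commun. Theor. Phys. **77**, 035601 (2025).

[4] D. G. Clark and L. F. Abbott, Phys. Rev. X **14**, 021001 (2024).

[5] M. Stern, H. Sompolinsky and L. F. Abbott, Phys. Rev. E **90**, 062710 (2014).

[6] D. Pazó, arXiv:2405.14607.

[7] X. Wen and H. Huang, arXiv:2611.35812.

[8] D. G. Clark, arXiv:2610.12426.

[9] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).

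[10] T. Cabana and J. Touboul, J. Stat. Phys. **153**, 211 (2013).

[11] J. Touboul, arXiv:2612.43803.

[12] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias and A. van Meegen, Phys. Rev. Research **7**, 023203 (2025).

[13] S. J. Fournier, A. Pacco, V. Ros and P. Urbani, arXiv:2503.20908.

[14] X. Yang, G. La Camera and G. Mongillo, arXiv:2510.19091.

[15] H. Fujita, J. Fac. Sci. Univ. Tokyo Sect. I **13**, 109 (1966).

[16] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[17] C. Houdré, V. Pérez-Abreu and D. Surgailis, J. Fourier Anal. Appl. **4**, 651 (1998).

[18] B. Andrews and J. Clutterbuck, J. Amer. Math. Soc. **24**, 899 (2011).

[19] C. Borell, Invent. Math. **30**, 207 (1975).

[20] A. M. Frieze, Discrete Math. **81**, 171 (1990).
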